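\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\J}{\mathcal J}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The composition rule of the generalized concave Kurdyka-\L ojasiewicz
property in general position:\\ an exact entropy test for convex functions}
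\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Wang and Wang showed that the generalized concave Kurdyka-\L ojasiewicz (KL)
property survives composition with a surjective linear map. We determine when
surjectivity can be replaced by general position, for convex functions at a
minimizer. If a proper lsc convex function $g$ on $\R^m$ has a concave
desingularizing function $\varphi$ at its minimizer $0$, and
\[\int_0\varphi_-'(t)\log\frac1{t\varphi_-'(t)}\,dt<\infty,\]
then $g\circ A$ has the KL property at $0$ for almost every matrix $A$. The
condition is exact. For each concave $\varphi$ violating it and each $m\ge3$, we
construct a Lipschitz convex $g$ desingularized by $\varphi$ such that $g\circ A$
fails the KL property for almost every $A\in\R^{m\times n}$ with $2\le n<m$. For
$\varphi(t)=1/\log\log(1/t)$, one can arrange that $g\circ A$ has the KL property
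at $0$ only when $A$ has rank $0$, $1$ or $m$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We work in Euclidean spaces, with inner product $\ip{\cdot}{\cdot}$ and norm
$\norm{\cdot}$. We write $\B(x;r)$ for an open ball, $\B$ for the closed unit
ball, $P_L$ for the orthogonal projector onto a subspace $L$, and
$\sigma_C(p)=\sup_{y\in C}\ip py$ for the support function of a set $C$. As usual,
$\overline\R=(-\infty,\infty]$, $\dist(x,\varnothing)=\infty$ and
$[f\le t]=\{x:f(x)\le t\}$. The symbol $\vol$ and the words ``almost every'' refer
to Lebesgue measure. For $\eta\in(0,\infty]$, let $\Phi_\eta$ consist of the
strictly increasing functions $\varphi:[0,\eta)\to\R_+$ with
$\varphi(0)=\varphi(0+)=0$. Left derivatives are written $\varphi'_-$, and
$\partial f$ is the limiting subdifferential, which for convex $f$ is that of
convex analysis. The following notion is due to Wang and Wang~\cite{WW1}.

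\begin{defn}\label{def:KL}
A proper lsc function $f:\R^n\to\overline\R$ has the generalized concave KL
property at $\bar x\in\dom\partial f$ if there are a neighborhood $U$ of $\bar x$,
$\eta\in(0,\infty]$ and a concave $\varphi\in\Phi_\eta$ such that
\[\varphi_-'\big(f(x)-f(\bar x)\big)\dist\big(0,\partial f(x)\big)\ge1
\quad\text{whenever }x\in U,\ 0<f(x)-f(\bar x)<\eta .\]
Any function that agrees with $\varphi$ near $0$ is then called a desingularizing
function of $f$ at $\bar x$.
\end{defn}

Below we simply say ``KL property''. It goes back to \L ojasiewicz and
Kurdyka~\cite{Kur} and underlies many convergence proofs for descent methods; see,
e.g.,~\cite{ABS}. Li and Pong~\cite{LP} built a calculus for desingularizing
functions of the form $ct^{1-\theta}$, and Wang and Wang~\cite{WW2} extended it to
desingularizing functions of arbitrary form. Their composition
rule~\cite[Theorem~3.11 and Corollary~3.13]{WW2} passes the KL property from $g$ to
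$g\circ F$ when the Jacobian of $F$ is surjective. For a linear map, this excludes
every matrix with more rows than columns. Josz and Ouyang~\cite{JO} recently gave a
rule for KL exponents in which the inner map may have constant rank.

Surjectivity is a transversality assumption, and one may hope that a map in
general position does just as well. For \L ojasiewicz exponents in complex analytic
geometry, general hyperplane sections are a familiar subject; see,
e.g.,~\cite{EMP}. For desingularizing functions of arbitrary form, the closest
result we know comes from Bolte, Daniilidis, Ley and Mazet~\cite{BDLM}. Suppose
that a convex function $g$ has the unique minimizer $0$ and is desingularized there
by $\varphi$. Then $\norm y\le\varphi(g(y)-g(0))$ near $0$
by~\cite[Theorem~5]{BNPS}, and this bound is inherited by restrictions to
subspaces. Their growth criterion~\cite[Theorem~30]{BDLM} therefore gives the KL
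property of every such restriction, provided that
\begin{equation}\label{eq:dini}
\int_0\frac{\varphi(t)}t\,dt<\infty,\qquad\text{equivalently,}\qquad
\int_0\varphi_-'(t)\log\frac1t\,dt<\infty .
\end{equation}
This condition already fails for $\varphi(t)=(\log(1/t))^{-1/2}$, the modulus of
$e^{-1/x^2}$ that is used in~\cite[Example~3.14]{WW2}.

\emph{We find exactly those desingularizing functions for which the composition
rule holds in general position, for convex outer functions at a minimizer.} The
answer is expressed by the following condition.

\begin{defn}\label{def:entropy}
A concave $\varphi\in\Phi_\eta$ has finite entropy if
\begin{equation}\label{eq:entropy}
\int_0^\tau\varphi_-'(t)\log\frac1{t\varphi_-'(t)}\,dt<\infty
\end{equation}
for some, and hence every, $\tau\in(0,\eta)$ with $\varphi(\tau)\le1$.
\end{defn}

The integral is the differential entropy of the measure $d\varphi$ in the variable
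$\log(1/t)$. It is finite whenever
$\int_0\varphi'_-(t)\log\log(1/t)\,dt<\infty$, which is one logarithm weaker
than~\eqref{eq:dini}. The \textbf{main results} are these.
\begin{itemize}
\item Theorem~\ref{thm:positive}: if a proper lsc convex $g$ has a desingularizing
function of finite entropy at a minimizer $\bar y$, then $x\mapsto g(\bar y+Ax)$
has the KL property at $0$ for almost every $A$. The minimizer need not be unique.
Corollary~\ref{cor:sum} derives a sum rule in general position.

\item Theorem~\ref{thm:negative}: for every concave $\varphi$ of infinite entropy
and every $m\ge3$, some Lipschitz convex $g$ on $\R^m$ is desingularized by
$\varphi$ at its unique minimizer $0$, while $g\circ A$ fails the KL property at
$0$ for almost every $A\in\R^{m\times n}$ with $2\le n<m$. Thus~\eqref{eq:entropy}
is necessary and sufficient, and the test is the same for all such $n$ and $m$.

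\item Example~\ref{ex:every}: for every $m\ge3$ there is a Lipschitz convex
function on $\R^m$ that has the KL property at its minimizer $0$ and loses it on
\emph{every} proper subspace of dimension at least two. So the rank assumption
in~\cite[Corollary~3.13]{WW2} cannot be relaxed to admit even one matrix $A$ with
$2\le\rank A<m$.
\end{itemize}
Every function $ct^{1-\theta}$ has finite entropy, so the threshold cannot be seen
in the calculus of KL exponents. It appears only in the general framework
of~\cite{WW2}.

Section~\ref{sec:prelim} gathers the facts that we need. Section~\ref{sec:main}
proves the two theorems and gives examples, and Section~\ref{sec:conclusion} lists
some open questions. Three supplementary lemmas are proved in the Appendix.

\section{Preliminaries and facts}\label{sec:prelim}

For a concave $\varphi\in\Phi_\eta$, the function $\varphi'_-$ is positive,
nonincreasing and left-continuous on $(0,\eta)$. Moreover,
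$t\varphi'_-(t)\le\varphi(t)=\int_0^t\varphi'_-(s)\,ds$. In particular, the
integrand in~\eqref{eq:entropy} is nonnegative.

\begin{fact}\label{fact:support}\emph{\cite[Section~1.7]{Sch}}
The finite sublinear functions on $\R^m$ are exactly the support functions of
nonempty compact convex sets. For such sets, $C\subseteq C'$ if and only if
$\sigma_C\le\sigma_{C'}$, and $\sigma_{C+C'}=\sigma_C+\sigma_{C'}$.
\end{fact}

\begin{lemma}\label{lem:range}
Let $g:\R^m\to\R$ be convex and let $A\in\R^{m\times n}$ have range $L$. Then
$g\circ A$ has the KL property at $0$ if and only if $g|_L$ does.
\end{lemma}
\begin{proof}
We have $\partial(g\circ A)(x)=A^T\partial(g|_L)(Ax)$
by~\cite[Theorem~23.9]{Roc}. The map $A:\R^n\to L$ is continuous and open, and
$\norm{A^Tp}$ is comparable to $\norm p$ on $L$. Hence a constant multiple of a
desingularizing function of either function desingularizes the other.
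\end{proof}

The next lemma is a crude form of the known link between the KL property and
distances between sublevel sets~\cite[Corollary~4]{BDLM}. We include a proof
because $\varphi$ need not be differentiable.

\begin{lemma}\label{lem:prox}
Let $g$ be proper lsc convex with $g(0)=0=\min g$. Suppose that $g$ has the KL
property at $0$ with $U=\B(0;\varepsilon)$, $\eta$ and $\varphi$. If
$\norm y<\varepsilon$, $g(y)<\eta$ and $0<s<\eta$, then
\[\dist(y,[g\le s])\le\varphi_-'(s)\,g(y).\]
\end{lemma}
\begin{proof}
We may assume that $g(y)>s$. Put $\tau=\varphi'_-(s)^2g(y)$, and let $y'$ be the
proximal point of $y$ for $\tau g$. Then $p=(y-y')/\tau\in\partial g(y')$, so
$\tau\norm p^2\le g(y)-g(y')$. Also $\norm{y'}\le\norm y$, because the proximal map
is nonexpansive and fixes $0$. If $g(y')>s$, then $\norm p\ge1/\varphi'_-(s)$,
which gives the contradiction $g(y)\le\tau\norm p^2<g(y)$. Hence $g(y')\le s$, and
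$\norm{y-y'}^2=\tau^2\norm p^2\le\tau g(y)$.
\end{proof}

\section{Composition rules in general position}\label{sec:main}

The positive result rests on an average error bound for the preimage of a convex
set under a random matrix.

\begin{lemma}\label{lem:random}
Let $C\subseteq\R^m$ be closed and convex with $0\in C$, and let $0<\delta\le1$.
For $A\in Q=[-1,1]^{m\times n}$ put
\[X(A)=\sup\big\{\dist(x,A^{-1}C):\ \norm x\le1,\ \dist(Ax,C)\le\delta\big\},\]
where $A^{-1}C=\{x:Ax\in C\}$. Then
\[\int_QX(A)\,dA\le c\,\delta\log(e/\delta),\]
where $c$ depends only on $m$ and $n$.
\end{lemma}
\begin{proof}
For $d>0$, we have $X(A)>d$ if and only if some $x$ satisfies
\begin{equation}\label{eq:witness}
\norm x\le1,\qquad\dist(Ax,C)\le\delta,\qquad A(x+d\B)\cap C=\varnothing .
\end{equation}
The pairs $(A,x)$ satisfying~\eqref{eq:witness} form a $\sigma$-compact set, so
$X$ is measurable.

Let $A_{(i)}$ be $A$ with its $i$th row replaced by zeros, and let $e_i$ be the
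$i$th unit vector. For $1\le i\le m$ and $s\in\{-1,1\}$, define on $\R^n$
\[H_{i,s}(v)=\max\big\{s(u-\ip v{x'}):\ \norm{x'}\le1,\ |u|\le\sqrt n,\
\dist(A_{(i)}x'+ue_i,C)\le\delta\big\}.\]
This function is convex and does not depend on the $i$th row of $A$. It is upper
semicontinuous in $(A,v)$, so all the sets below are Borel. Taking
$(x',u)=(0,s\delta)$ for the lower bound, we get
$\delta\le H_{i,s}\le8\sqrt n$ on $R=[-7,7]^n$. Along a line, $\log H_{i,s}$ is
first nonincreasing and then nondecreasing. Integrating each partial derivative
along its coordinate lines therefore gives
\begin{equation}\label{eq:BV}
\int_R\norm{\nabla\log H_{i,s}}\le2n\,14^{n-1}\log(8\sqrt n/\delta).
\end{equation}
For $\lambda\ge1$, let $E_{i,s}(\lambda)$ be the set of points of $R$ at which
$\nabla\log H_{i,s}$ exists and has norm at least $\lambda/14$.

We claim that if $X(A)>d=\sqrt m\,\lambda\delta$, then there are $i$ and $s$ for
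which the $i$th row $a$ of $A$ satisfies
\begin{equation}\label{eq:density}
\vol\big(E_{i,s}(\lambda)\cap\B(a;6/\lambda)\big)\ge\vol\B(0;1/\lambda).
\end{equation}
Take $x$ as in~\eqref{eq:witness}. Since $0\in C$, we have $\norm x>d$. Strict
separation yields $p\ne0$ such that, with $q=A^Tp$,
\[\sigma_C(p)<\ip qx-d\norm q .\]
Scale $p$ so that $\max_j|p_j|=1$, and choose $i$ and $s$ with $p_i=s$. Since
$\ip qx\le\sigma_C(p)+\sqrt m\,\delta$, we obtain $\norm q<1/\lambda$. Put
$v=a-sq$ and $H=H_{i,s}$. For all $(x',u)$,
\[\ip p{A_{(i)}x'+ue_i}=\ip q{x'}+s(u-\ip a{x'})=s(u-\ip v{x'}).\]
Consequently,
\[H(v)\le\sigma_C(p)+\sqrt m\,\delta\le\ip qx+d/\lambda\le2\norm x/\lambda .\]
On the other hand, the pair $(x,\ip ax)$ is admissible in the definition of $H$,
so $H(w)\ge s\ip{a-w}x$ for all $w$. Let $w$ lie in the ball of radius $1/\lambda$
centered at $a-5sx/(\lambda\norm x)$. This ball is contained in
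$\B(a;6/\lambda)\subseteq R$. We have $H(w)\ge4\norm x/\lambda\ge2H(v)$ and
$\norm{w-v}\le7/\lambda$. If $H$ is differentiable at $w$, which holds for almost
every $w$, convexity gives
\[\norm{\nabla H(w)}\ge\frac{H(w)-H(v)}{\norm{w-v}}\ge\frac{\lambda H(w)}{14}.\]
This proves the claim.

Now fix $i$, $s$ and all rows other than the $i$th. The integral of the left side
of~\eqref{eq:density} over $a\in\R^n$ equals
$\vol E_{i,s}(\lambda)\cdot\vol\B(0;6/\lambda)$. Hence the rows $a$
satisfying~\eqref{eq:density} form a set of measure at most
$6^n\vol E_{i,s}(\lambda)$. Furthermore,
$\int_1^\infty\vol E_{i,s}(\lambda)\,d\lambda$ is at most $14$ times the left side
of~\eqref{eq:BV}. Integrating over the other rows and summing over $i$ and $s$, we
find
\[\int_1^\infty\vol\{A\in Q:X(A)>\sqrt m\,\lambda\delta\}\,d\lambda
\le c'\log(e/\delta),\]
where $c'$ depends only on $m$ and $n$. Thus
$\int_QX\le\sqrt m\,\delta\,(2^{mn}+c'\log(e/\delta))$.
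\end{proof}

\begin{remark}
The logarithm is needed. For $C=\R\times\{0\}$ and $A=(a_1,a_2)^T$ with
$a_2\neq0$, one has $X(A)=\min\{1,\delta/|a_2|\}$, whose integral is
$4\delta\log(e/\delta)$. For regular convex cones, Amelunxen and
B\"urgisser~\cite{AB} bounded the tail of the Grassmann condition number of a
random subspace. Lemma~\ref{lem:random} is in the same spirit, but it treats
arbitrary convex sets, whose shape may change from one scale to the next.
\end{remark}

\begin{theorem}\label{thm:positive}
Let $g:\R^m\to\overline\R$ be proper lsc convex, and let $\bar y$ minimize $g$.
Suppose that $g$ has a desingularizing function of finite entropy at $\bar y$.
Then, for every $n\ge1$ and almost every $A\in\R^{m\times n}$, the function
$f(x)=g(\bar y+Ax)$ has the KL property at $0$.
\end{theorem}
\begin{proof}
We may assume that $\bar y=0$ and $g(0)=0$, and that $g$ has the KL property with
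$U=\B(0;\varepsilon)$, $\eta$ and a function $\varphi$ of finite entropy. Rescaling
$x$ does not affect the conclusion, so it is enough to consider $A\in Q$. Choose
$k_0$ with $2^{1-k_0}<\eta$ and $\varphi(2^{1-k_0})\le1/4$. For $k\ge k_0$ put
\[C_k=[g\le2^{-k-1}],\qquad d_k=2^{1-k}\varphi'_-(2^{-k-1})\le1,\]
and let $X_k$ be the function of Lemma~\ref{lem:random} for $C=C_k$ and
$\delta=d_k$.

The function $\Lambda(r)=r\log(e/r)$ increases on $(0,1]$ and satisfies
$\Lambda(r)\le8\Lambda(r/8)$. For $t\in[2^{-k-2},2^{-k-1}]$ we have
$d_k/8\le t\varphi'_-(t)\le1$. Hence
\[\sum_{k\ge k_0}\Lambda(d_k)\le\frac8{\log2}\int_0^{2^{-k_0-1}}
\varphi'_-(t)\log\frac e{t\varphi'_-(t)}\,dt<\infty .\]
By Lemma~\ref{lem:random}, $\sum_kX_k(A)<\infty$ for almost every $A\in Q$. Fix
such a matrix and define
\[\psi(t)=t+\sum_{k\ge k_0}2^{k+1}X_k(A)\min\{t,2^{1-k}\}.\]
The series converges uniformly, so $\psi$ is a concave member of $\Phi_\infty$.

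Let $\norm x<\min\{1,\varepsilon/\sqrt{mn}\}$ and $0<f(x)<2^{1-k_0}$. Choose
$k\ge k_0$ with $2^{-k}<f(x)\le2^{1-k}$. Lemma~\ref{lem:prox} gives
$\dist(Ax,C_k)\le d_k$. So there is $x'$ with $f(x')\le2^{-k-1}$ and
$\norm{x-x'}\le X_k(A)$. For every $q\in\partial f(x)$,
\[2^{-k-1}\le f(x)-f(x')\le\norm q\,X_k(A).\]
Since $\psi'_-(f(x))\ge2^{k+1}X_k(A)$, the function $\psi$ desingularizes $f$ at
$0$.
\end{proof}

General position can also take the place of the regularity condition in the sum
rule~\cite[Theorem~3.3]{WW2}, for convex summands with a common minimizer.

\begin{corollary}\label{cor:sum}
For $1\le i\le l$, let $g_i:\R^{m_i}\to\overline\R$ be proper lsc convex, with a
desingularizing function $\varphi_i$ of finite entropy at a minimizer $\bar y_i$.
Then $x\mapsto\sum_ig_i(\bar y_i+A_ix)$ has the KL property at $0$ for almost every
$(A_1,\dots,A_l)\in\prod_i\R^{m_i\times n}$.
\end{corollary}
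\begin{proof}
As in~\cite[Theorem~3.8]{WW2}, consider $g(y)=\sum_ig_i(y_i)$, for which
$\partial g(y)=\prod_i\partial g_i(y_i)$. If $g(y)-g(\bar y)=t>0$, then
$g_i(y_i)-g_i(\bar y_i)\in[t/l,t]$ for some $i$. Hence
$\varphi(t)=l\sum_i\varphi_i(t/l)$ desingularizes $g$ at $\bar y$. It has finite
entropy by Lemma~\ref{lem:entropy}(ii). Apply Theorem~\ref{thm:positive} to $g$ and
the matrix with row blocks $A_1,\dots,A_l$.
\end{proof}

We turn to the converse. Bolte, Daniilidis, Ley and Mazet~\cite[Section~4.3]{BDLM}
disproved the KL property of a planar convex function by making its sublevel sets
lose many small caps, one after another. We borrow this idea in
Lemma~\ref{lem:planar}. Our task is different, since the function itself must keep
a prescribed desingularizing function while almost all of its sections lose the KL
property.

The new ingredient is an arc that crosses lines through the origin at a small
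angle, of order $\mu$. A displacement of size $\delta$ then moves a section by
about $\delta/\mu$. As the arc runs from scale $\rho^2$ to scale $\rho$, it
produces this magnification for an interval of slopes of length about
$\mu\log(1/\rho)$. With $\delta$ a power of $\rho$, the product of these two
quantities is of order $\delta\log(1/\delta)$.

Fix $m\ge3$. A \emph{chart} is an integer $n$ with $2\le n<m$ together with an
ordering of the coordinates of $\R^m$. A subspace $L$ \emph{lies in} the chart if,
in this ordering,
\[L=\{(\xi,B\xi):\xi\in\R^n\}\qquad\text{with }B\in[-1,1]^{(m-n)\times n}.\]
We call $B_{11}$ the \emph{slope} of $L$ in the chart. There are finitely many
charts. Every subspace with $2\le\dim L<m$ lies in one of them: choose a minor of
largest absolute value in a basis matrix and use Cramer's rule. Given a chart, put
\[\mathcal N(\alpha)=\{p\in\R^m:\ p_1\le\alpha,\ |p_2|\le2,\ p_{n+1}=-1,\
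p_i=0\text{ for }i>n+1\}.\]

\begin{lemma}\label{lem:block}
Fix a chart. Let $\rho=e^{-\ell}\le1/10$, $\mu\in[\rho,1/2]$, $\mu\ell\le4$ and
$|\alpha|\le3$. There are compact convex sets $G(s)\subseteq7m\rho\B$,
$0\le s\le1$, with the following properties.
\begin{itemize}
\item[(i)] $0\in G(s')\subseteq G(s)\subseteq G(s')+(s'-s)\B$ whenever $s\le s'$.
\item[(ii)] $\sigma_{G(s)}(p)=0$ for every $s$ and every $p\in\mathcal N(\alpha)$.
\item[(iii)] Let $L$ lie in the chart with slope in
$[\alpha+2\mu,\alpha+\ell\mu]$, and let $0<s'-s\le\rho^{20}$. Then there are
$z\in G(s)\cap L$ and $p\in\mathcal N(\alpha+(\ell+2)\mu)$ such that
\[\norm p\le3\sqrt m,\qquad\norm{P_Lp}\le3\mu,\qquad
\ip pz\ge\sigma_{G(s')}(p)+\frac{s'-s}2 .\]
\end{itemize}
\end{lemma}
\begin{proof}
For $r\in[\rho^2,\rho]$, put
\[\gamma(r)=r\big(\alpha+\mu+\mu\log(r/\rho^2)\big).\]
Then $\gamma$ is convex and $\gamma'(r)=\gamma(r)/r+\mu$. The ratio $\gamma(r)/r$
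increases from $\alpha+\mu$ to $\alpha+(\ell+1)\mu$, so $|\gamma(r)|\le8r$. Take
the planar sets $W(s)\subseteq\rho^4\B$ of Lemma~\ref{lem:planar}. Let
$G_0(s)\subseteq\R^3$ be the convex hull of the origin and the points
\[\big(r,\ \omega_1,\ \gamma(r)+\omega_2\big),\qquad
r\in[\rho^2,\rho],\quad\omega\in W(s).\]
Then $G_0(s)\subseteq10\rho\B$. Define
\[G(s)=\big\{y:\ (y_1,y_2,y_{n+1})\in G_0(s),\ \ y_i=0\ (3\le i\le n),\ \
|y_i|\le2\rho\ (i>n+1)\big\}.\]
Its points have norm at most $(10+2\sqrt m)\rho\le7m\rho$. Property (i) follows
from Lemma~\ref{lem:planar}(i). If $p_{n+1}=-1$ and $p_i=0$ for $i>n+1$, then
\begin{equation}\label{eq:sigmaG}
\sigma_{G(s)}(p)=\max\Big\{0,\ \max_r\big(p_1r-\gamma(r)\big)
+\sigma_{W(s)}(p_2,-1)\Big\}.
\end{equation}
For $p\in\mathcal N(\alpha)$, we have $p_1r-\gamma(r)\le-\mu r\le-\rho^3$ and
$\sigma_{W(s)}(p_2,-1)\le\sqrt5\rho^4<\rho^3$. This proves (ii).

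For (iii), let $a$ be the first row of $B$, so that $a_1$ is the slope of $L$.
Apply Lemma~\ref{lem:planar}(ii) to the interval of length $\rho$ centered at
$\arctan a_2$, and put $p_2=\tan\theta$ for the resulting angle $\theta$. Since
$|a_2|\le1$ and $\rho\le1/10$, we have $|p_2-a_2|\le2\rho\le2\mu$. Since
$(p_2,-1)=(\sin\theta,-\cos\theta)/\cos\theta$, we also have
\begin{equation}\label{eq:drop}
\sigma_{W(s)}(p_2,-1)\ge\sigma_{W(s')}(p_2,-1)+\frac{s'-s}2 .
\end{equation}
Let $\omega\in W(s)$ attain the left side. Consider the equation
\begin{equation}\label{eq:ivt}
\frac{\gamma(r)}r-a_1=\frac{a_2\omega_1-\omega_2}r,\qquad r\in[\rho^2,\rho].
\end{equation}
Its right side has absolute value at most $\sqrt2\rho^2\le\mu$. Its left side is at
most $-\mu$ at $r=\rho^2$ and at least $\mu$ at $r=\rho$. So there is a solution
$r$, and $p_1=\gamma'(r)$ lies in $[a_1,a_1+2\mu]$. Set
\[\xi=(r,\omega_1,0,\dots,0),\qquad z=(\xi,B\xi)\in L,\qquad
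p=(p_1,p_2,a_3,\dots,a_n,-1,0,\dots,0).\]
By~\eqref{eq:ivt}, $z_{n+1}=\gamma(r)+\omega_2$. Also
$|z_i|\le\rho+\rho^4\le2\rho$ for $i>n+1$. Hence $z\in G(s)$. Since
$|p_1|,|p_2|\le2$ and $p_1\le a_1+2\mu$, we have $\norm p\le3\sqrt m$ and
$p\in\mathcal N(\alpha+(\ell+2)\mu)$. The vector $(a,-1,0,\dots,0)$ is orthogonal
to $L$ and lies within $\sqrt8\mu$ of $p$, so $\norm{P_Lp}\le3\mu$. Finally, by
convexity of $\gamma$, the inner maximum in~\eqref{eq:sigmaG} is attained at $r$,
where it equals $\mu r>0$. Thus
\[\ip pz=\mu r+\sigma_{W(s)}(p_2,-1),\qquad
\sigma_{G(s')}(p)=\mu r+\sigma_{W(s')}(p_2,-1),\]
and~\eqref{eq:drop} completes the proof.
\end{proof}

\begin{theorem}\label{thm:negative}
Let $m\ge3$, and let $\varphi\in\Phi_\eta$ be concave with infinite entropy. Then
there is a convex $1$-Lipschitz function $g:\R^m\to\R$, with unique minimizer $0$
and with $\varphi$ as a desingularizing function at $0$, such that:
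\begin{itemize}
\item[(i)] For $2\le n<m$ and almost every $A\in\R^{m\times n}$, the function
$g\circ A$ fails the KL property at $0$.
\end{itemize}
If in addition $t\mapsto t\varphi'_-(t)$ is nondecreasing near $0$, then $g$ can be
chosen so that:
\begin{itemize}
\item[(ii)] For every matrix $A$ with $m$ rows and $2\le\rank A<m$, the function
$g\circ A$ fails the KL property at $0$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Step 1: Discretization.}
The function $\varphi'_-$ is unbounded near $0$, since otherwise the entropy would
be finite. Fix $\tau\in(0,\eta)$ with $\varphi(\tau)\le1$. Under the additional
assumption, take $\tau$ so small that $t\varphi'_-(t)$ is nondecreasing on
$(0,\tau]$. Fix $k_0\ge1$ with $2\cdot8^{k_0}>\varphi'_-(\tau)$. For $k\ge k_0$ put
\[t_k=\max\{t\in(0,\tau]:\varphi'_-(t)\ge2\cdot8^k\}<\tau,\qquad\delta_k=8^kt_k .\]
The sequence $(t_k)$ is nonincreasing. Since
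$\sum_{k:\,t_k\ge t}8^k\le\varphi'_-(t)$, integration gives $\sum_k\delta_k\le1$.
In particular, $t_k\to0$. On $(t_{k+1},t_k]$ we have
$2\cdot8^k\le\varphi'_-<16\cdot8^k$. So this interval contributes
to~\eqref{eq:entropy} at most
\[16\cdot8^k\int_0^{t_k}\log\frac1{8^kt}\,dt=16\,\delta_k\log(e/\delta_k).\]
Consequently, $\sum_k\delta_k\log(1/\delta_k)=\infty$.

We group the numbers $\delta_k$ by size. For $j\ge3$ put
\[\rho_j=\exp(-2^j),\qquad
I_j=\{k\ge k_0:\rho_j^{40}<\delta_k\le\rho_j^{20}\},\qquad
D_j=\sum_{k\in I_j}\delta_k\le1 .\]
The sets $I_j$ are finite and disjoint, and they cover all large $k$. On $I_j$ we
have $\log(1/\delta_k)<40\cdot2^j$. Hence $\sum_j2^jD_j=\infty$. The series still
diverges after we discard the indices with $D_j<4^{-j}$, pass to a suitable residue
class modulo $6$, and discard finitely many more indices. We obtain a set $\J$
whose elements differ by at least $6$ and satisfy
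\begin{equation}\label{eq:J}
\sum_{j\in\J}2^jD_j=\infty,\qquad
D_j\ge4^{-j}\quad\text{and}\quad21m\,4^j\rho_j\le1\quad(j\in\J).
\end{equation}
For $j\in\J$ and $k\in I_j$, this gives $\delta_k\le D_j/3$. We can therefore split
$I_j$ into an initial part $I_j'$ and a final part $I_j''$, on each of which the
$\delta_k$ sum to at least $D_j/3$.

\medskip\noindent\textbf{Step 2: Construction of $g$.}
A \emph{plan} consists of a set $\J_0\subseteq\J$ and, for each $j\in\J_0$, a chart
and numbers $\alpha_j\in[-3,3]$ and $\mu_j\in[\rho_j,2^{2-j}]$. We require that any
$i<j$ in $\J_0$ satisfy at least one of the following:
\begin{itemize}
\item[(P1)] $\max I_i<\min I_j$;
\item[(P2)] $i$ and $j$ have the same chart, and
$\alpha_j+(2^j+2)\mu_j\le\alpha_i$.
\end{itemize}
We say that $j$ \emph{catches} $L$ if $L$ lies in the chart of $j$ with slope in
$[\alpha_j+2\mu_j,\alpha_j+2^j\mu_j]$. Plans will be chosen in Steps 4 and 5. For
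now, fix any plan.

Let $G_j(\cdot)$ be given by Lemma~\ref{lem:block} for the chart of $j$ and
$(\ell,\mu,\alpha)=(2^j,\mu_j,\alpha_j)$. For $k\ge k_0$ put
\[s_{j,k}=\sum_{h\in I'_j,\ h<k}\delta_h,\qquad
\nu_{j,k}=\frac{\sum_{h\in I''_j,\ h\ge k}\delta_h}{\sum_{h\in I''_j}\delta_h},
\qquad C_k=\sum_{j\in\J_0}\nu_{j,k}\,G_j(s_{j,k}).\]
The Minkowski series converges because $\sum_j\rho_j<\infty$. Thus $C_k$ is a
compact convex set containing $0$.

In passing from $k$ to $k+1$, the $j$th summand changes only if $k\in I_j$. If
$k\in I'_j$, then $\nu_{j,k}=\nu_{j,k+1}=1$ and $s_{j,k}$ increases by $\delta_k$.
If $k\in I''_j$, then $s_{j,k}$ is unchanged and $\nu_{j,k}$ decreases by at most
$3\cdot4^j\delta_k$, while $G_j(s_{j,k})\subseteq7m\rho_j\B$.
Lemma~\ref{lem:block}(i) and~\eqref{eq:J} now give
\[C_{k+1}\subseteq C_k\subseteq C_{k+1}+\delta_k\B .\]
The $j$th summand is $\{0\}$ for $k>\max I_j$, so $\bigcap_kC_k=\{0\}$.

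Let $g$ be the function that Lemma~\ref{lem:realize} associates with these sets. It
is convex and $1$-Lipschitz, and its unique minimizer is $0$. If
$t_{k+1}<g(y)\le t_k$, then $\varphi'_-(g(y))\ge2\cdot8^k$. So
Lemma~\ref{lem:realize}(iii) shows that $\varphi$ desingularizes $g$ at $0$.

\medskip\noindent\textbf{Step 3: A lower bound on sections.}
Suppose that $j$ catches $L$, and let $k\in I'_j$. Take $z$ and $p$ from
Lemma~\ref{lem:block}(iii) with $s=s_{j,k}$ and $s'=s_{j,k+1}=s+\delta_k$. All
summands of $C_k$ contain $0$, so $z\in C_k\cap L$ and $g(z)\le t_k$.

We estimate the contributions of the other summands to $\sigma_{C_{k+1}}(p)$. An
index $i<j$ contributes zero. Indeed, under (P1) its summand is $\{0\}$, and under
(P2) Lemma~\ref{lem:block}(ii) applies. The indices $i>j$ satisfy $i\ge j+6$.
By~\eqref{eq:J}, together they contribute at most
\[3\sqrt m\cdot7m\sum_{i\ge j+6}\rho_i\le42m^{3/2}\rho_j^{64}
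\le\rho_j^{40}/4\le\delta_k/4 .\]
Hence $\ip pz\ge\sigma_{C_{k+1}}(p)+\delta_k/4$.

Put $\kappa=1/(48\sqrt m)$. If $z'\in L$ and $g(z')\le\kappa t_k$, then
$\ip p{z'}\le\sigma_{C_{k+1}}(p)+\delta_k/8$ by Lemma~\ref{lem:realize}(ii).
Therefore $\delta_k/8\le\ip{P_Lp}{z-z'}\le3\mu_j\norm{z-z'}$. We have found a point
$z\in C_k\cap L$ with
\begin{equation}\label{eq:far}
g(z)\le t_k,\qquad
\dist\big(z,L\cap[g\le\kappa t_k]\big)\ge\frac{\delta_k}{24\mu_j}.
\end{equation}

Now assume that $g|_L$ has a desingularizing function $\psi$ at $0$. Since
$\min I_j\to\infty$, Lemma~\ref{lem:prox} applies to $g|_L$ and $z$ when $j$ is
large. With~\eqref{eq:far} and $\delta_k=8^kt_k$, it gives
\begin{equation}\label{eq:psi}
\psi'_-(t)\ge\frac{8^k}{24\mu_j}\qquad\text{for }0<t\le\kappa t_k .
\end{equation}
Let $F$ be a nonempty finite set of such large indices, each catching $L$. Suppose
that any $i<j$ in $F$ satisfy (P1) and $\mu_i\ge\mu_j$. The numbers $8^k/\mu_j$,
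for $j\in F$ and $k\in I'_j$, then grow by a factor of at least $8$ from one to the
next. So any subfamily sums to at most twice its largest member,
and~\eqref{eq:psi} yields
\[\psi'_-(t)\ge\frac1{48}\sum_{j\in F}\ \sum_{k\in I'_j,\ t\le\kappa t_k}
\frac{8^k}{\mu_j}.\]
Let $k(F)$ be the least element of $\bigcup_{j\in F}I_j$. Integrating over
$(0,\kappa t_{k(F)})$, we obtain
\begin{equation}\label{eq:key}
\psi(\kappa t_{k(F)})\ge\frac\kappa{144}\sum_{j\in F}\frac{D_j}{\mu_j}.
\end{equation}

\medskip\noindent\textbf{Step 4: Proof of (i).}
Take $\mu_j=\min\{D_j,2^{-j}\}$. By~\eqref{eq:J}, $\mu_j\ge\rho_j$ and
$\sum_{j\in\J}2^j\mu_j=\infty$. We build $\J_0$ as a union of successive finite
batches. Each batch uses a single chart, and every chart is used by infinitely many
batches.

To form batch $b$, choose $j_b\in\J$ larger than all indices used so far. Take it
so large that (P1) holds for every used index $i$ and every $j\ge j_b$ in $\J$. Run
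through the elements $j\ge j_b$ of $\J$ in increasing order, and place the
intervals
\[[\alpha_j,\ \alpha_j+(2^j+2)\mu_j]\]
side by side, from right to left, starting at the point $1$. Stop as soon as they
cover $[-1,1]$. This happens after finitely many steps because
$\sum2^j\mu_j=\infty$. Each interval has length at most $2$, so
$\alpha_j\in[-3,1]$. Within a batch (P2) holds, and between batches (P1) holds. We
therefore have a plan.

Let $Z_b$ be the set of points of $[-1,1]$ outside the intervals
$[\alpha_j+2\mu_j,\alpha_j+2^j\mu_j]$ of batch $b$. Then
$\vol Z_b\le4\sum_{j\ge j_b}2^{-j}\to0$. For each chart, the points lying in $Z_b$
for all but finitely many batches $b$ with that chart thus form a null set. Let $Z$
be the union of these finitely many null sets.

Suppose that $g|_L$ has a desingularizing function $\psi$ at $0$. For each large
$j$ that catches $L$, inequality~\eqref{eq:key} with $F=\{j\}$ gives
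$\psi(\kappa t_{\min I_j})\ge\kappa/144$. Since $\psi(0+)=0$, only finitely many
$j$ catch $L$. So the slope of $L$, in any chart containing $L$, belongs to $Z$.

Finally, let $A\in\R^{m\times n}$ have rank $n$, and let its range lie in a given
chart. In the ordering of this chart, the top $n\times n$ block $A_0$ is
invertible. The slope is $\ip a{A_0^{-1}e_1}$, where $a$ is row $n+1$ of $A$. For
fixed $A_0$, this is a nonzero linear function of $a$. By Fubini's theorem, the
matrices for which it belongs to $Z$ form a null set. Almost every $A$ has rank
$n$, so Lemma~\ref{lem:range} proves (i).

\medskip\noindent\textbf{Step 5: Proof of (ii).}
The monotonicity of $t\varphi'_-(t)$ rules out downward jumps of $\varphi'_-$ on
$(0,\tau)$. Hence $\varphi'_-(t_k)=2\cdot8^k$, and
$\delta_k=t_k\varphi'_-(t_k)/2$ is nonincreasing in $k$. It follows that (P1) holds
for all $i<j$ in $\J$.

Take $\J_0=\J$, $\mu_j=2^{2-j}$ and $\alpha_j=-2$. Then $j$ catches every subspace
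lying in its chart. Cut $\J$ into consecutive finite pieces on each of which
$\sum2^jD_j\ge1$, and assign the charts to these pieces cyclically. For every $L$
with $2\le\dim L<m$, the series $\sum D_j/\mu_j$ over the indices that catch $L$
then diverges.

If $g|_L$ had a desingularizing function $\psi$, we could enlarge $F$
in~\eqref{eq:key} while keeping its least element fixed. The left side would stay
constant and the right side would tend to infinity. So $g|_L$ fails the KL property
at $0$, and Lemma~\ref{lem:range} proves (ii).
\end{proof}

Theorems~\ref{thm:positive} and~\ref{thm:negative} combine into an exact test.

\begin{corollary}\label{cor:test}
Let $2\le n<m$, and let $\varphi\in\Phi_\eta$ be concave. The following are
equivalent.
\begin{itemize}
\item[(i)] $\varphi$ has finite entropy.
\item[(ii)] For every proper lsc convex $g:\R^m\to\overline\R$ that is minimized at
$0$ and desingularized there by $\varphi$, the function $g\circ A$ has the KL
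property at $0$ for almost every $A\in\R^{m\times n}$.
\item[(iii)] For every such $g$, the function $g\circ A$ has the KL property at $0$
for all $A$ in some subset of $\R^{m\times n}$ of positive measure.
\end{itemize}
If $t\varphi'_-(t)$ is nondecreasing near $0$, they are also equivalent to
$\int_0\varphi'_-(t)\log\log(1/t)\,dt<\infty$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:positive} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii)
is trivial. Theorem~\ref{thm:negative}(i) gives (iii)$\Rightarrow$(i). The last
statement is Lemma~\ref{lem:entropy}(i).
\end{proof}

We close this section with three examples. The first locates the threshold on a
concrete scale.

\begin{example}\label{ex:scale}
Let $\beta>0$. The function $(\log(1/t))^{-\beta}$ has finite entropy for every
$\beta$, although it satisfies~\eqref{eq:dini} only for $\beta>1$. The function
$(\log\log(1/t))^{-\beta}$ has finite entropy if and only if $\beta>1$.
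\end{example}
\begin{proof}
Near $0$ both functions are concave, and $t\varphi'(t)$ is increasing. With
$s=\log(1/t)$ and $v=\log s$, the integral in Lemma~\ref{lem:entropy}(i) becomes
$\beta\int^\infty s^{-\beta-1}\log s\,ds$ in the first case and
$\beta\int^\infty v^{-\beta}\,dv$ in the second. The first integral
in~\eqref{eq:dini} becomes $\int^\infty s^{-\beta}\,ds$ in the first case.
\end{proof}

The second shows that a convex KL function can resist every nontrivial restriction,
and also the addition of a very simple summand.

\begin{example}\label{ex:every}
Let $m\ge3$. There is a convex $1$-Lipschitz $g:\R^m\to\R$, desingularized by
$1/\log\log(1/t)$ at its unique minimizer $0$, with the following properties.
\begin{itemize}
\item[(i)] For a matrix $A$ with $m$ rows, $g\circ A$ has the KL property at $0$ if
and only if $\rank A\in\{0,1,m\}$.
\item[(ii)] For every $w\ne0$, the function $f=g+|\ip w\cdot|$ fails the KL
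property at $0$.
\end{itemize}
\end{example}
\begin{proof}
In view of Example~\ref{ex:scale}, we may take $g$ from
Theorem~\ref{thm:negative}(ii).

(i) By Lemma~\ref{lem:range}, only rank one needs attention. Identify the range
with $\R$, and write the sublevel sets of the restriction as $[-r_1(t),r_2(t)]$.
Each $r_i$ is a concave member of $\Phi_\infty$. If $q$ is a subgradient at
$r_2(t)$ and $0<s<t$, then $t-s\le q\,(r_2(t)-r_2(s))$. Hence
$q\,(r_2)'_-(t)\ge1$. The other endpoint is treated in the same way, so $r_1+r_2$
is a desingularizing function.

(ii) Let $L=w^\perp$ and $c=\min\{1,\norm w\}$. Since $g$ is nonnegative and
$1$-Lipschitz, $g(P_Ly)\le f(y)/c$ for every $y$. For $z\in L$ we have $f(z)=g(z)$
and $\norm{z-y}\ge\norm{z-P_Ly}$. Thus~\eqref{eq:far} implies $f(z)\le t_k$ and
$\dist(z,[f\le c\kappa t_k])\ge\delta_k/(24\mu_j)$. The rest of Step~3 and Step~5
now apply to $f$ in place of $g|_L$, with $c\kappa$ in place of $\kappa$.
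\end{proof}

The last example shows that convexity cannot be omitted from
Theorem~\ref{thm:positive}, even for $\varphi(t)=c\sqrt t$.

\begin{example}\label{ex:nonconvex}
In polar coordinates on $\R^2$, let $g=r^2(2+\sin(\theta+10\log r))$ and $g(0)=0$.
Then $g$ is $C^1$ and is desingularized at its minimizer $0$ by a multiple of
$\sqrt t$. Its restriction to each line through $0$ fails the KL property at $0$.
\end{example}
\begin{proof}
With $\phi=\theta+10\log r$, the radial and angular components of $\nabla g$ are
$r(4+2\sin\phi+10\cos\phi)$ and $r\cos\phi$. They never vanish together for $r>0$.
By periodicity, $\norm{\nabla g}$ is comparable to $r$, and hence to $\sqrt g$. On
each ray, however, the radial component vanishes at arbitrarily small radii, where
$g>0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For convex outer functions at a minimizer and $2\le n<m$, general position can
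replace surjectivity in the linear composition rule of~\cite{WW2} precisely for the
desingularizing functions of finite entropy. Without a restriction on the
desingularizing function, the rule fails for every non-surjective matrix of rank at
least two. We leave the following questions open.
\begin{itemize}
\item Does Theorem~\ref{thm:negative}(ii) hold without the monotonicity of
$t\varphi'_-(t)$?
\item Our counterexamples are only shown to be Lipschitz. Can the function in
Example~\ref{ex:every} be taken to be $C^\infty$?
\item The sets in Lemma~\ref{lem:block} are far from symmetric about the origin.
What is the exact test for even convex functions?
\end{itemize}

\appendix
\section*{Appendix}
\section{Supplementary lemmas}

\begin{lemma}\label{lem:entropy}
Let $\varphi,\varphi_1,\dots,\varphi_l\in\Phi_\eta$ be concave.
\begin{itemize}
\item[(i)] If $\int_0\varphi'_-(t)\log\log(1/t)\,dt<\infty$, then $\varphi$ has
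finite entropy. The converse holds when $t\varphi'_-(t)$ is nondecreasing near $0$.
\item[(ii)] If every $\varphi_i$ has finite entropy, then so does
$t\mapsto l\sum_i\varphi_i(t/l)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $u(s)=e^{-s}\varphi'_-(e^{-s})$. This function is integrable near infinity, and
finite entropy means that $u\log(1/u)$ is too.

(i) The integral in question is $\int^\infty u(s)\log s\,ds$. Distinguishing the
cases $u\ge s^{-2}$ and $u<s^{-2}$, we get
\[u\log(1/u)\le2u\log s+2s^{-2}\log s\]
for large $s$. This proves the first statement. If $u$ is eventually nonincreasing,
then integrability gives $su(s)\to0$. So $\log s\le\log(1/u(s))$ for large $s$,
which proves the converse.

(ii) Let $u_i$ correspond to $\varphi_i$. The new function corresponds to
$\sum_il\,u_i(s+\log l)$, a sum of $l^2$ translates of the $u_i$. It remains to
note that $r\mapsto r\log(1/r)$ is subadditive.
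\end{proof}

The next lemma is a variant of the cap-cutting construction
in~\cite[Section~4.3]{BDLM}. Here caps are cut in many equally spaced directions at
once.

\begin{lemma}\label{lem:planar}
Let $0<\rho\le1/10$. There are compact convex sets $W(s)\subseteq\R^2$,
$0\le s\le1$, with $0\in W(s)\subseteq\rho^4\B$, such that the functions
$w_s(\theta)=\sigma_{W(s)}(\sin\theta,-\cos\theta)$ satisfy the following.
\begin{itemize}
\item[(i)] $0\le w_s-w_{s'}\le s'-s$ whenever $s\le s'$.
\item[(ii)] If $0<s'-s\le\rho^{20}$, then every closed interval of length $\rho$
contains some $\theta$ with $w_s(\theta)-w_{s'}(\theta)\ge(s'-s)/2$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $P=\lceil2\pi/\rho\rceil$, $N=\lceil\rho^{-5}\rceil$, $h=2\pi/(PN)$ and
$\Delta=\rho^{20}$. Then $PN\le14\rho^{-6}$. Let $b(r)=\cos^2(\pi r/2)$ for
$|r|\le1$ and $b(r)=0$ otherwise. The integer translates of $b$ sum to $1$, the
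derivative $b'$ is Lipschitz, and $|b''|\le\pi^2/2$ almost everywhere. For
$i\in\Z$ put
\[b_i(\theta)=\sum_{l\in\Z}b(\theta/h-i-lN).\]
Each $b_i$ has period $2\pi/P\le\rho$, takes values in $[0,1]$ and attains the
value $1$. Moreover, $b_{i+N}=b_i$ and $b_0+\dots+b_{N-1}=1$. Define
\[w_s(\theta)=\rho^4-\int_0^sb_{\lfloor r/\Delta\rfloor}(\theta)\,dr .\]
Property (i) is immediate. If $0<s'-s\le\Delta$, then some interval
$[i\Delta,(i+1)\Delta)$ contains at least half of $[s,s']$. Any $\theta$ with
$b_i(\theta)=1$ then satisfies the inequality in (ii).

It remains to show that $w_s$ comes from a support function. Collecting complete
cycles of length $N\Delta$, we can write
\[w_s=\rho^4-M-\sum_{i=0}^{N-1}c_ib_i,\qquad
0\le M\le1/N,\quad0\le c_i\le\Delta .\]
At each point at most two of the $b_i$ are nonzero. Hence, almost everywhere,
\[|w_s''|\le\Delta\pi^2h^{-2}=\Delta(PN)^2/4\le49\rho^8,\qquad
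w_s\ge\rho^4-\rho^5-\rho^{20}>49\rho^8 .\]
So $0<w_s\le\rho^4$ and $w_s+w_s''\ge0$ almost everywhere.

Extend $w_s$ from the unit circle to a positively homogeneous function on $\R^2$.
On a line missing the origin, the extension has, after scaling, the form
$r\mapsto\sqrt{1+r^2}\,w_s(\theta_0+\arctan r)$. This function has a locally
Lipschitz derivative, and its second derivative is
$(w_s+w_s'')(1+r^2)^{-3/2}\ge0$ almost everywhere. The extension is therefore
convex on such lines, and by continuity on all lines. Fact~\ref{fact:support} now
provides $W(s)$.
\end{proof}

Building a convex function from nested convex sets by Minkowski interpolation is a
known technique; see~\cite[Section~4.3]{BDLM} and~\cite{BP}. In the version below
the levels are prescribed, which lets us control the desingularizing function.

\begin{lemma}\label{lem:realize}
Let $k_0\ge1$, let $(t_k)_{k\ge k_0}$ be positive and nonincreasing with limit $0$,
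and put $\delta_k=8^kt_k$. Let $C_k\subseteq\R^m$ be compact convex sets with
\[C_{k+1}\subseteq C_k\subseteq C_{k+1}+\delta_k\B,\qquad\bigcap_kC_k=\{0\}.\]
Then there is a convex $1$-Lipschitz function $g:\R^m\to\R_+$, vanishing exactly at
$0$, such that for every $k\ge k_0$:
\begin{itemize}
\item[(i)] $g\le t_k$ on $C_k$.
\item[(ii)] $[g\le\kappa t_k]\subseteq C_{k+1}+2\kappa\delta_k\B$ for every
$\kappa>0$.
\item[(iii)] If $t_{k+1}<g(y)\le t_k$, then
$\dist(0,\partial g(y))\ge1/(2\cdot8^k)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\sigma_k=\sigma_{C_k}$, and note that $\sigma_k\downarrow0$. For $t\ge0$ put
$w_k(t)=\min\{1,t/t_k\}$ for $k\ge k_0$, and $w_{k_0-1}=0$. Define
\[S(t,p)=t\norm p+\sum_{k\ge k_0}w_k(t)\big(\sigma_k(p)-\sigma_{k+1}(p)\big).\]
The series converges uniformly in $t$, so $S(\cdot,p)$ is continuous, concave and
nondecreasing. For $t>0$, the sequence $w_k(t)$ is nondecreasing and eventually
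equal to $1$. Summation by parts shows that $S(t,\cdot)$ is the support function of
the finite Minkowski combination
\[K_t=t\B+\sum_{k\ge k_0}\big(w_k(t)-w_{k-1}(t)\big)C_k .\]
Put $K_0=\{0\}$. The set
\[\{(y,t):\ t\ge0,\ \ip py\le S(t,p)\text{ for all }p\}\]
is closed and convex. It is the epigraph of a convex function $g\ge0$ with
$[g\le t]=K_t$. Since $K_t+r\B\subseteq K_{t+r}$ for $r\ge0$, the function $g$ is
finite and $1$-Lipschitz.

For $i\ge k$ we have $w_i(t_k)=1$. Hence $S(t_k,\cdot)\ge\sigma_k$, which is (i).
Next, $\delta_i/t_i=8^i$ and $1+\sum_{i=k_0}^k8^i\le2\cdot8^k$. Using
$w_i(t)\le t/t_i$ for $i\le k$ and $w_i\le1$ for $i>k$, we get
\[S(\kappa t_k,p)\le\sigma_{k+1}(p)+2\cdot8^k\kappa t_k\norm p,\]
which is (ii).

For (iii), let $t=g(y)$, $t_{k+1}<s<t$ and $p\in\partial g(y)$. The subgradient
inequality on $K_s$ gives $S(s,p)\le\ip py+s-t\le S(t,p)+s-t$. Since
$w_i(s)=w_i(t)=1$ for $i>k$, it follows that
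\[t-s\le S(t,p)-S(s,p)\le2\cdot8^k(t-s)\norm p .\qedhere\]
\end{proof}

\end{document}
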